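# ONE ACTUATOR AT A TIME, EVERY COMBINATION: WHEN NOISY SINGLE-ACTUATOR DATA DETERMINE COMPOSITION AT POLYNOMIAL COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact observations of one actuator at a time can determine how a switched system responds to all its actuators together. Under noise this may be of little use, since the signal separating two systems can be exponentially small or confined to exponentially rare schedules. We prove that, in bilinear systems, this obstruction requires passive damping. If the unactuated dynamics have no decaying mode, random single-actuator switching with one noisy scalar output determines the response to every joint schedule of duration $T$, to accuracy $\varepsilon$, from $\mathrm{poly}(n,m,T,\log(1/\varepsilon))/\varepsilon^2$ readings. Here $n$ is the state dimension and $m$ the number of actuators. The actuators are arbitrary bounded matrices, and no stability, conserved quantity, controllability or observability is assumed. The proof establishes a Remez-type inequality, with polynomial constants, for products of noncommuting random matrices. With damping, every single-actuator collector can need exponentially many readings, and a damping rate of order $n^{-2/3}$ already rules out a polynomial bound. A companion theorem gives per-actuator coverage in frictionless nonlinear systems.

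## 1 INTRODUCTION

A compositional world model is trained on some actuator combinations and queried on others. Anonymous (2026), hereafter the source paper, studies the extreme case in which training uses one actuator at a time. It proposes *state-carrying collection*, which switches actuators without resetting. For a linear switched class, it characterises when exact component observations determine all joint behaviour.

That characterisation gives no sample bound. The source paper reports a separating signal of order $10^{-14}$ at dimension sixteen, and it leaves a tight finite-noise trajectory bound open. Its experiments nevertheless show gains from schedules that use no knowledge of the system. This leads to our question: *when does a polynomial amount of noisy single-actuator data determine the response to every joint action?*

There are three difficulties. First, the collector cannot imitate the target. Fast switching averages the actuators instead of adding them, and two actuators together may reverse a drift that neither reverses alone. Second, a prescribed sequence of actuators is exponentially unlikely under random switching. Third, switching generally pumps energy into the system. Outputs can then grow exponentially, and their second moments can be dominated by histories that a polynomial dataset never contains.

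We show that one condition on the passive dynamics overcomes all three.

**Contributions.** (1) Without passive damping, random state-carrying collection learns every joint response of a bilinear system from polynomially many noisy partial observations, whatever the actuators do. The underlying finite-noise certificate also covers the undamped case of the source paper's class (Section 3). (2) With damping, no single-actuator collector has such a guarantee, even within that class (Section 4). (3) For frictionless nonlinear systems with impulsive actuators, a simple collector attains the per-actuator coverage that the source paper asks for (Section 5).

## 2 PROBLEM SETTING

**Systems.** We consider

$$\dot z=F(a(t))\,z,\qquad F(a)=F_0+\sum_{j=1}^m a_jF_j,\qquad z(0)=z_0\in\mathbb R^n,\qquad y=c^\top z. \tag{1}$$

All of $F_0,\dots,F_m,z_0,c$ are unknown. Units are chosen so that $\|F_j\|\le 1/2$ for $0\le j\le m$ and $\|z_0\|,\|c\|\le1$. A *joint schedule* is any measurable $a:[0,T]\to[-1,1]^m$. Additive inputs are included by appending a constant coordinate to the state. Vector outputs are handled one coordinate at a time.

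**Blind collection.** The collector has a set of probes, either the *signed* set $\{\pm e_1,\dots,\pm e_m\}$ or the *on–off* set $\{0,e_1,\dots,e_m\}$. A *blind history* starts at $z_0$ and consists of independent segments. Each segment holds a uniformly random probe for a duration uniform in $[0,1]$. The output is read at the start and after each segment, with independent $\mathcal N(0,1)$ noise. The learner knows the probes and durations.

**Damping.** Let $\bar F$ be the average of $F(a)$ over the probes. The class $\mathcal C_\gamma$ consists of the systems (1) for which every eigenvalue of $\bar F$ has real part at least $-\gamma$. For signed probes $\bar F=F_0$, so the condition concerns only the passive dynamics.

Throughout, $C$ denotes absolute constants that may change between occurrences, and $P_0$ is a sufficiently large absolute constant.

## 3 WHEN NOISY COMPONENT OBSERVATIONS DETERMINE COMPOSITION

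**Theorem 1 (Composition at polynomial cost).** *Let $T\ge1$, $\varepsilon,\delta\in(0,1)$ and $\gamma\in[0,1]$. Take an integer $P\ge P_0+2n+3mT+\log(1/\varepsilon)$ and put $H=P^{100}$. There is a least-squares estimator with the following property. For every system in $\mathcal C_\gamma$, given*

$$N\ \ge\ H^5e^{4\gamma H}\,\varepsilon^{-2}\log(2/\delta)$$

*blind histories of $2H$ segments, it returns with probability at least $1-\delta$ a model satisfying*

$$|\hat y(t)-y(t)|\le\varepsilon\qquad\text{for every joint schedule and every }t\le T.$$

*In particular, the number of readings is polynomial whenever $\gamma\le1/H$.*

With signed probes, the polynomial bound covers every driftless bilinear system. It also covers undamped oscillators and free bodies whose actuators may dissipate energy, inject it, or destabilise the system.

It covers the source paper's class as well:

$$\mathsf M\ddot x+\mathsf C\dot x+\Big(\mathsf A+\sum_j q_j(t)S_j\Big)x=\mathsf Bu(t),\qquad \mathsf M,\mathsf A\succ0,\quad \mathsf C,S_j\succeq0,\quad q_j\in\{0,1\}. \tag{2}$$

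Take $z=(x,\dot x,1)$, treat each bounded input channel as another actuator, and use on–off probes. A nonzero eigenvalue of $\bar F$ solves $\mu\lambda^2+\nu\lambda+k=0$, where $\mu=v^*\mathsf Mv$ and $\nu=v^*\mathsf Cv$ for some $v\ne0$, and $k>0$. Both roots have nonpositive real part and their sum is $-\nu/\mu$. Hence $\mathsf C\preceq\gamma\mathsf M$ places (2) in $\mathcal C_\gamma$. None of its matrices need be known.

Theorem 1 follows (Appendix A) by applying the next result to the difference between a candidate model and the truth.

**Theorem 2 (Finite-noise composition certificate).** *Let $A_1,\dots,A_r$ be real $n\times n$ matrices of norm at most $2$ whose average $\bar A$ has no eigenvalue with negative real part. Let $P\ge\max(P_0,n,r)$ be an integer, $H=P^{100}$, $\|z_0\|\le1$ and $\|c\|\le e^{2P}$. Put $G_t=g_t\cdots g_1$, where $g_s=e^{\tau_sA_{i_s}}$ and all $i_s\in[r]$ and $\tau_s\in[0,1]$ are independent and uniform. Suppose that*

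$$\Pr\Big(\max_{0\le t\le2H}|c^\top G_tz_0|>1\Big)\le H^{-2}. \tag{3}$$

*Then every solution of $\dot z=\sum_ib_i(t)A_iz$ with $z(0)=z_0$ and $\int_0^T\sum_i|b_i(t)|\,dt\le P$ satisfies*

$$|c^\top z(T)|\le4\sqrt H.$$

The coefficients $b_i$ may be negative. Typical forward products therefore control simultaneous and time-reversed motions, with a loss that involves no condition number.

The proof (Appendix B) has three steps. We first show that, in any norm in which the modes are moderately bounded, the logarithmic size of a random reachability Gramian stays close to a submartingale. A bounded submartingale rarely oscillates, so a direction that is excited in a typical time window stays excited there. This lets us separate the excited directions from a remainder that barely affects them. Finally, a weighted mean of the Gramians defines a norm on the excited directions that every mode nearly preserves. Near-preservation of a norm passes to linear combinations of the modes, and hence to joint actions.

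## 4 WITH DAMPING, NO SINGLE-ACTUATOR COLLECTOR SUFFICES

The following bounds allow adaptive collectors, arbitrarily fast switching, and histories of any length. To *predict* means to succeed with probability at least $2/3$ on each of the two systems.

**Theorem 3 (Damping can hide composition).**

*(a) For each integer $\kappa\ge2$ there are two systems in $\mathcal C_\gamma$, with $m=2$, $n=\kappa^3+1$ and $\gamma=1/(4\kappa^2)$, such that predicting the all-on output at time $4\kappa^2$ to within $1/3$ requires $\Omega(e^{\kappa})$ single-actuator readings.*

*(b) For each $d\ge2$ there are two systems (2), with $d$ masses, $16d^2$ actuators, $\mathsf M=\mathsf A=I$, $\mathsf C=2I$ and $\|S_j\|\le1$, that differ in one actuator effect and have the following property. Predicting their all-on unit-step response at time $O(\log d)$ to within $1/(100d^2)$ requires $\Omega(4^d/d)$ single-actuator readings of the full position vector, under any inputs $|u|\le1$.*

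In (a), each actuator freezes a dephasing drift and the two together reverse it, as in a spin echo (Hahn, 1950). One actuator can reveal the echo only by waiting for a recurrence, and damping erases it first. Thus the tolerated damping in Theorem 1 must be inverse-polynomial.

In (b), a signal crosses a chain only when many springs act together. Removing the damping from this same example makes its cost polynomial, by Theorem 1. Appendix C gives both constructions.

## 5 PER-ACTUATOR COVERAGE IN FRICTIONLESS NONLINEAR SYSTEMS

The absence of dissipation also helps without linear structure. Consider a state space with a volume measure and an energy $E\ge0$. The passive step $\mathsf F$ is a bijection preserving both. Actuator $j$ applies a volume-preserving kick $\mathsf K_{j,\alpha}$, with $\mathsf K_{j,0}=\mathrm{id}$ and $\mathsf K_{j,-\alpha}=\mathsf K_{j,\alpha}^{-1}$. All maps are measurable. Action $a$ produces the step

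$$\mathsf F\circ\mathsf K_{m,a_m}\circ\cdots\circ\mathsf K_{1,a_1}.$$

Frictionless mechanisms driven by torque impulses have this form.

Suppose that $E\le\Theta$ at all states reachable from reset within $T+1$ steps. Suppose also that $\pi\propto e^{-E/\Theta}\,\mathrm{vol}$ is a probability measure, and that the reset law has density at most $\kappa$ with respect to $\pi$.

At each step the collector idles with probability $1/2$. Otherwise it draws $j$ and $\alpha\in[-1,1]$ uniformly and executes that kick with probability $\min(1,e^{-w/\Theta})$, where $w$ is the energy the kick would add (Metropolis et al., 1953). The passive step follows in either case. After each step the collector resets with probability $1/(H+1)$. Let $p_{\mathcal D}(\cdot\mid j)$ be the long-run law of the states at which actuator $j$ is executed.

**Theorem 4 (Per-actuator context coverage).** *Let $\rho$ be the state law after $t\le T$ steps from reset, under independent uniform amplitudes on any subset of actuators. If $\delta\in(0,1)$ and $H\ge C\kappa m^2T^2/\delta$, then for every actuator $j$ and measurable set $U$,*

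$$\rho(U)\le\frac{C\kappa}{\delta}\,p_{\mathcal D}(U\mid j)+2\delta.$$

The bound requires no smoothness, ergodicity or controllability, and contains no Lyapunov exponent. Appendix D proves it.

## 6 DISCUSSION AND LIMITATIONS

Theorem 1 separates polynomial from exponential cost, but its exponents are far too large to serve as a collection budget. Its estimator searches a finite net, and we make no claim about running time.

The model has resets and output noise but no process noise. It also assumes that (1) holds at all amplitudes reached during collection, which can be very large. Theorem 3 is a worst-case statement, and many damped systems are easy. In Theorem 4, $\kappa$ can be exponential in the dimension, and the collector must know the work done by its own kicks.

## 7 RELATED WORK

**Identification of bilinear and switched systems.** Sontag et al. (2009) and the source paper study exact identifiability from restricted inputs. Sarkar et al. (2019) give finite-sample bounds for mean-square stable switched systems. The survey of Sattar et al. (2026) presents guarantees under uniform stability and lists their extension beyond it as open. That setting has one trajectory and process noise, so Theorem 1 does not settle the problem as posed there.

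Yi et al. (2026) and Musavi et al. (2026) analyse random inputs with an observed state and exciting process noise. Tsiamis & Pappas (2021) show that linear identification can be exponentially hard, and Theorem 3(b) borrows their attenuating chain. Theorem 1 differs from these results in allowing exponential instability and arbitrarily poor excitation, and in predicting actions that the collector cannot execute.

**Controllability and coverage.** Recurrence yields qualitative controllability of conservative systems (Lobry, 1974; Hairer, 2005). Siami et al. (2018) sparsify actuator schedules when inputs act additively. Random walks explore undirected graphs efficiently (Aleliunas et al., 1979), and Liu & Brunskill (2018) give related conditions for finite decision processes. Theorem 4 uses the path-comparison method of Diaconis & Saloff-Coste (1993).

**Random matrix products.** Theorem 2 is in the spirit of Furstenberg's (1963) dichotomy between growth and compactness. Tiep & Vu (2015) and Becker & Breuillard (2025) bound the probability that a random product lies exactly at a point or on a subvariety. Noise instead calls for bounds on magnitude that remain uniform near reducible systems.

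We use Nazarov's (1993) inequality, the ellipsoids of Lewis (1978), Henrici's (1962) departure from normality, and a small-ball argument in the manner of Mendelson (2015). The quadratic weights in Lemma 3 adapt the drift functions of Eskin & Margulis (2004).

## 8 CONCLUSION

For bilinear systems without passive damping, blind state-carrying collection reveals every joint response at polynomial statistical cost. Instability, weak controllability, partial observation and the number of actuator combinations do not change this. With passive damping, joint behaviour can be exponentially well hidden from every single-actuator collector.

## A PROOF OF THEOREM 1

**Wrong models are detected.** Suppose two systems in $\mathcal C_\gamma$ differ by more than $\varepsilon$ under some joint schedule at some time $t\le T$. Their difference is the output of their direct sum. This has dimension $2n$, and we normalise it so that $\|z_0\|\le1$ and $\|c\|\le2$.

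Let the $A_i$ be the matrices $F(a)+\gamma I$ of the direct sum, as $a$ ranges over the probes. Their norms are at most $2$, and their average has no eigenvalue with negative real part. For every $a\in[-1,1]^m$, the matrix $F(a)+\gamma I$ is an affine combination of the $A_i$ whose coefficients have absolute sum at most $2m+1$. The shift multiplies the output at physical time $s$ by $e^{\gamma s}$.

Multiply $c$ by $5\sqrt H/\varepsilon$, which keeps its norm below $e^{2P}$. The conclusion of Theorem 2 now fails, so (3) fails. Hence, with probability greater than $H^{-2}$, a blind history contains a reading at which the two noiseless outputs differ by at least

$$d_*=\frac{\varepsilon e^{-2\gamma H}}{5\sqrt H}.$$

**Least squares.** Let $\mathcal M\subset\mathcal C_\gamma$ be a maximal $e^{-7H}$-separated set, with distance the largest norm difference between corresponding parameters. A volume bound gives $\log|\mathcal M|\le CP^3H$. The estimator minimises the squared error over $\mathcal M$. By Duhamel's formula, the net point nearest the truth has output error at most $(4H+2)e^{2H-7H}\le e^{-4H}$ on every blind history.

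Fix a net point that errs by more than $\varepsilon$ on some joint schedule. Let $v$ and $v_0$ be the vectors of noiseless errors of this point and of the nearest point, over all readings. By the detection bound and Chernoff's inequality,

$$\|v\|^2\ge Nd_*^2/(2H^2)$$

except with probability $e^{-N/(8H^2)}$. On this event $\|v_0\|\le\|v\|/2$.

The wrong point can be selected only if the noise vector $\xi$ satisfies

$$2\langle\xi,v-v_0\rangle\ge\|v\|^2-\|v_0\|^2\ge\tfrac34\|v\|^2.$$

Since $\|v-v_0\|\le\frac32\|v\|$, this has conditional probability at most $e^{-\|v\|^2/32}$. A union bound gives total failure probability at most $2|\mathcal M|\exp(-Nd_*^2/(64H^2))\le\delta$. ∎

## B PROOF OF THEOREM 2

### B.1 NOTATION AND PRELIMINARY ESTIMATES

All comparisons between the following scales hold once $P_0$ is large:

$$K_1=e^{P^4},\quad K=e^{P^7},\quad\Gamma=e^{2P^8},\quad D=P^{12},\quad\Lambda=P^{13},\quad R=e^{P^{15}},\quad\theta=P^{-17},\quad h=P^{50}.$$

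We call the $A_i$ *modes*. For a word $w=(i_1,\dots,i_k)$, write $|w|=k$ and $A_w=A_{i_k}\cdots A_{i_1}$. The empty word gives the identity.

A form $Y\succeq0$ is *$L$-tame* if $A_i^\top YA_i\preceq L^2Y$ for every $i$. Its kernel is then invariant under all modes. Passing to the quotient by this kernel can only shrink the spectra of the $A_i$ and of $\bar A$. For a covector $u$ and $L\ge K_1$, the form

$$Y_L(u)=\sum_wL^{-2|w|}A_w^\top uu^\top A_w$$

is $L$-tame and dominates $uu^\top$.

**Lemma 1.** *Let $A$ be a real square matrix of size at most $n$.*

*(a) If its spectrum lies in the disc $|w|\le2$, then $e^{sA}$ for $|s|\le1$ is a polynomial in $A$, and $A$ is a polynomial in $e^{A/n}$. Both polynomials have degree less than $n$ and coefficients of absolute sum at most $C^n$.*

*(b) If $\|e^{sA}\|\le\Gamma$ for $|s|\le1$ and $\|\tilde A-A\|\le\rho\le1/\Gamma$, then $\|e^{s\tilde A}-e^{sA}\|\le2\Gamma^2\rho$ for $|s|\le1$.*

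*(c) If $\|A\|\le\Gamma$ and one off-diagonal block in an orthogonal splitting has norm at most $\rho\le1$, then every eigenvalue of $A_{11}$ is within $2\Gamma\rho^{1/n}$ of the spectrum of $A$.*

*Proof.* (a) If $X$ has characteristic polynomial $\chi$, then $(w-X)^{-1}=q_w(X)/\chi(w)$, where $q_w(x)=(\chi(w)-\chi(x))/(w-x)$. Insert this in Cauchy's formula. For the exponential of $X=A$, use the circle $|w|=3$. For the logarithm of $X=e^{A/n}$, use the curve $\mathcal L=\exp\{|w|=3\}$, which is simple because $3<\pi$. Both contours are bounded and stay an absolute distance from the spectrum.

(b) Iterating Duhamel's formula gives the bound $\Gamma(e^{\Gamma\rho}-1)$.

(c) For an eigenvalue $\mu$ of $A_{11}$, a left or right eigenvector shows that $A-\mu$ has a singular value at most $\rho$. Its other singular values are at most $2\Gamma$. Compare their product with $|\det(A-\mu)|$. ∎

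By (a), in a $K$-tame norm we have $\|e^{sA_i}\|\le(CK)^n\le\Gamma$ for $|s|\le1$.

We use the Turán–Nazarov inequality (Nazarov, 1993) in the following form. If $f(\tau)=\sum_{k=1}^nc_ke^{\lambda_k\tau}$ with complex $c_k,\lambda_k$, and $U\subseteq[0,1]$ has positive measure, then

$$\sup_{[0,1]}|f|\le e^{\max_k|\operatorname{Re}\lambda_k|}\,(C/|U|)^{n-1}\sup_U|f|.$$

By density of diagonalisable matrices, it applies to every linear functional of $e^{\tau A}$.

**Lemma 2.** *(a) Let $A$ be a mode and $Y,M\succeq0$. If $\varphi(\tau)=\operatorname{tr}(Ye^{\tau A}Me^{\tau A^\top})$ has maximum $\varphi^*>0$ on $[0,1]$, then $\int_0^1(\varphi^*/\varphi)^{1/(4n)}\,d\tau\le C$.*

*(b) For $k\ge1$, $|w|\le k$ and any $u,z$,*

$$\Pr\big(|u^\top G_{8rk}z|<e^{-P^3k}|u^\top A_wz|\big)\le2e^{-k}.$$

*Proof.* (a) Write $\varphi=\|Y^{1/2}e^{\tau A}M^{1/2}\|_F^2$, and project this matrix on its direction at the maximum. Turán–Nazarov gives $|\{\varphi\le s\varphi^*\}|\le Cs^{1/(2n)}$. Integrate this tail bound.

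(b) Assume $u^\top A_wz\ne0$. The mode sequence contains $w$ as a subsequence except with probability at most $\Pr(\mathrm{Bin}(8rk,1/r)<k)\le e^{-k}$. Fix such a sequence, and let $f(\tau)=u^\top G_{8rk}z$ have its maximum modulus at $\tau^*$.

Setting the unused durations to zero and applying Lemma 1(a) to the others gives $|u^\top A_wz|\le C^{nk}|f(\tau^*)|$. Now apply (a) one coordinate at a time, each time replacing that coordinate by its value in $\tau^*$. This gives

$$\mathbb E|f|^{-1/(2n)}\le C^{8rk}|f(\tau^*)|^{-1/(2n)}.$$

By Markov's inequality, $|f|\ge e^{-Cnrk}|u^\top A_wz|$ except with probability $e^{-k}$. Finally, $Cnr\le P^3$. ∎

### B.2 A SUBMARTINGALE FOR THE RANDOM GRAMIAN

Define

$$V_0=z_0z_0^\top,\qquad V_t=g_tV_{t-1}g_t^\top+z_0z_0^\top.$$

Thus $V_t$ sums the outer products of $t+1$ copies of the random trajectory, started at times $0,\dots,t$. It is used only in the analysis.

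**Lemma 3.** *Let $Y$ be $K$-tame with $z_0^\top Yz_0>0$. There is a submartingale $(X_t)_{t\le H}$, with deterministic $X_0$ and $X_{t+1}\le X_t+D$, such that with probability at least $1-1/H$,*

$$|X_t-\log\operatorname{tr}(YV_t)|\le D\qquad\text{for all }t\le H. \tag{4}$$

*Proof.* Pass to the quotient by $\ker Y$ and choose coordinates with $Y=I$. Put $\eta=e^{-P^2}$, $M_0=V_0$, and

$$M_t=g_tM_{t-1}g_t^\top+z_0z_0^\top+\eta\big(M_{t-1}+A_{i_t}M_{t-1}A_{i_t}^\top\big).$$

**The added term rarely matters.** Fix $t$. Let $M_t^{(s)}$ be obtained by using the $\eta$ term only in the first $s$ steps, so that $M_t^{(0)}=V_t$ and $M_t^{(t)}=M_t$. Condition on everything except $\tau_s$. Let $\varphi$ be the function in Lemma 2(a) with mode $A_{i_s}$, matrix $M_{s-1}$, and form $(g_t\cdots g_{s+1})^\top(g_t\cdots g_{s+1})$. Using Lemma 1(a) for the second bound,

$$\operatorname{tr}M_t^{(s-1)}\ge\varphi(\tau_s),\qquad0\le\operatorname{tr}M_t^{(s)}-\operatorname{tr}M_t^{(s-1)}\le\eta C^n\varphi^*.$$

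Since $\log(1+x)\le4nx^{1/(4n)}$, Lemma 2(a) bounds the expected logarithm of the ratio of these traces by $CPe^{-P/4}$. Sum over $s$, apply Markov's inequality, and take a union bound over $t$. With probability at least $1-1/H$,

$$0\le\log\operatorname{tr}M_t-\log\operatorname{tr}V_t\le1\qquad\text{for all }t\le H. \tag{5}$$

**The potential.** For nonzero $M\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put

$$\Sigma_k(M)=\sum_{l\le k}\log\lambda_l,\qquad\Delta=3P^{10},\qquad\Psi(M)=\max_{k\ge1}\Big(\frac{\Sigma_k(M)}k+\Delta k\Big),$$

with $\Sigma_0=0$ and $\log0=-\infty$. Then $|\Psi(M)-\log\operatorname{tr}M|\le4P^{11}$.

Set $X_t=\Psi(M_t)+t/H$. Equation (5) gives (4). The bound $\operatorname{tr}M_{t+1}\le4\Gamma^2\operatorname{tr}M_t$ gives $X_{t+1}\le X_t+D$. It remains to show that one step from $M$ to $M'$ satisfies $\mathbb E\Psi(M')\ge\Psi(M)-1/H$.

Let $k$ attain the maximum in $\Psi(M)$. Split the space into the span of the top $k$ eigenvectors and its complement, so that $M=\operatorname{diag}(M_{11},M_{22})$. Put $\rho=e^{-7P^9}$.

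**Case 1: every mode has $\|A_{21}\|\le\rho$.** This includes the case of an empty complement. For a step $g=e^{\tau A}$, interlacing gives

$$\Sigma_k(M')\ge\log\det M'_{11}\ge\Sigma_k(M)+2\log|\det g_{11}|.$$

Apply Lemma 1(b), with $\tilde A$ obtained by deleting $A_{21}$. It gives $\|e^{-\tau A_{11}}g_{11}-I\|\le4\Gamma^3\rho$, and hence

$$\log|\det g_{11}|\ge\tau\operatorname{tr}A_{11}-8k\Gamma^3\rho.$$

By Lemma 1(c) and the hypothesis on $\bar A$,

$$\mathbb E[\tau\operatorname{tr}A_{11}]=\tfrac12\operatorname{tr}\bar A_{11}\ge-k\Gamma\rho^{1/n}.$$

The expected decrease of $\Psi$ is therefore at most $2\Gamma\rho^{1/n}+16\Gamma^3\rho\le1/H$.

**Case 2: some mode $A$ has $\|A_{21}v\|>\rho$ for a unit vector $v$ in the first block.** If this mode is drawn, then

$$M'\succeq\eta\big(\operatorname{diag}(M_{11},0)+\lambda_kAvv^\top A^\top\big).$$

The matrix in parentheses has rank $k+1$. The product of its nonzero eigenvalues is $\det(M_{11})\lambda_k\|A_{21}v\|^2$. Thus

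$$\Sigma_{k+1}(M')\ge\Sigma_k(M)+\log\lambda_k-15P^9.$$

Write $\Psi=\Psi(M)$. Maximality gives $\Sigma_k(M)=k\Psi-\Delta k^2$ and $\Sigma_{k-1}(M)\le(k-1)\Psi-\Delta(k-1)^2$. Subtracting, $\log\lambda_k\ge\Psi-\Delta(2k-1)$. Consequently,

$$(k+1)\Psi(M')\ge\Sigma_{k+1}(M')+\Delta(k+1)^2\ge(k+1)\Psi+2\Delta-15P^9.$$

This mode therefore raises $\Psi$ by at least $5P^9$, and it has probability at least $1/P$. Any other step lowers $\Psi$ by at most $2\log\Gamma=4P^8$, since $\|g^{-1}\|\le\Gamma$. The expected change is positive. ∎

### B.3 BOUNDED OUTPUTS BOUND THE GRAMIAN

Assume (3) from now on, and assume $c\ne0$. Write $Z_t=G_tz_0$. Consider the first $t\le H$, if there is one, with $Z_t^\top Y_{K_1}(c)Z_t>4$.

Some word then satisfies $|c^\top A_wZ_t|>K_1^{|w|/2}$, since otherwise the quadratic form would be at most $\sum_k(r/K_1)^k\le2$. The bound $|c^\top A_wZ_t|\le e^{2P+2H}2^{|w|}$ forces $8r|w|\le H$.

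If $w$ is empty, the output already exceeds $1$. Otherwise, Lemma 2(b) shows that it exceeds $1$ at time $t+8r|w|$ with conditional probability at least $1-2/e>1/4$. By (3), such a time $t$ exists with probability at most $4H^{-2}$.

Put $Y_0=Y_{K_1}(c)/(8H)$. A union bound over the $H+1$ trajectories that make up the Gramians shows that the event

$$\mathcal G=\{c^\top V_tc\le2H\ \text{ and }\ \operatorname{tr}(Y_0V_t)\le1\ \text{ for all }t\le H\}$$

has probability at least $1-6/H$. Passing to the quotient by $\ker Y_0$ changes no output, so we may assume $Y_0\succ0$.

### B.4 SEPARATING THE EXCITED DIRECTIONS

Recall that $H=h^2$. Independently of the steps, choose $t_0$ uniformly from $\{0,h,\dots,H-h\}$, and then $\zeta$ uniformly from $\{t_0,\dots,t_0+h-1\}$. The random *window* is $\mathcal I=\{t_0,\dots,t_0+h\}$.

If $uu^\top\preceq R^2Y_0$, tameness of $Y_0$ gives

$$Y_K(u)\preceq R^2\sum_{l\ge0}(rK_1^2/K^2)^l\,Y_0\preceq2R^2Y_0. \tag{6}$$

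In this sum, words longer than $P^9$ contribute at most $\frac12e^{-4D}Y_0$.

**Lemma 4.** *For every fixed $u$ with $uu^\top\preceq R^2Y_0$,*

$$\Pr\Big(\max_{t\in\mathcal I}\operatorname{tr}(Y_K(u)V_t)>1\ \text{ and }\ u^\top V_\zeta u\le e^{-\Lambda}\Big)\le\theta.$$

*Proof.* Put $\xi_t=\operatorname{tr}(Y_K(u)V_t)$. If $\xi_0=0$, invariance of the kernel gives $\xi_t=0$ for all $t$. Otherwise take $X_t$ from Lemma 3 and stop it when it first exceeds $3P^{15}$. By (6), it is never stopped when $\mathcal G$ and (4) hold. In particular, $X_0\le3P^{15}$.

Let $U$ count the upcrossings of $[-3D,-D]$ by the stopped process. Doob's upcrossing inequality gives

$$\mathbb EU\le\frac{3P^{15}+4D}{2D}\le2P^3.$$

When $\mathcal G$ and (4) hold, a window containing both a value $\xi_t>1$ and a value $\xi_t<e^{-4D}$ contains a crossing of this interval in one direction or the other. There are at most $2U+1$ such windows among the $h$ possible ones.

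Put $L=8rP^9$. Outside an event of probability $7/H+(5P^3+L)/h$, the inequality $\max_{\mathcal I}\xi_t>1$ therefore implies

$$\zeta-L\ge t_0,\qquad\xi_{\zeta-L}\ge e^{-4D},\qquad\operatorname{tr}(Y_0V_{\zeta-L})\le1.$$

Condition on $t_0$, $\zeta$ and $V=V_{\zeta-L}$ with these properties. Long words contribute at most $\frac12e^{-4D}$ to $\xi_{\zeta-L}$, and $\sum_wK^{-2|w|}\le2$. Hence some word with $|w|\le P^9$ has $v^\top Vv\ge e^{-4D}/4$, where $v=A_w^\top u$.

The vector $z=Vv/(v^\top Vv)^{1/2}$ satisfies $zz^\top\preceq V$ and $(u^\top A_wz)^2=v^\top Vv$. Applying Lemma 2(b) to the next $L$ steps gives

$$u^\top V_\zeta u\ge\tfrac14e^{-2P^{12}-4D}>e^{-\Lambda},$$

except with probability $2e^{-P^9}$. The exceptional probabilities sum to less than $\theta$. ∎

**Tightening the norm.** We choose deterministic covectors $u_1,u_2,\dots$. After $j$ choices, put $Y_j=Y_0+\sum_{l\le j}Y_K(u_l)$. Call $V$ *admissible* if

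$$c^\top Vc\le2H,\qquad\operatorname{tr}(Y_0V)\le1,\qquad\operatorname{tr}(Y_K(u_l)V)\le1\quad(l\le j).$$

Let $\Omega_j$ be the event that $V_t$ is admissible throughout $\mathcal I$. Choose as $u_{j+1}$ any $u$ satisfying

$$uu^\top\preceq R^2Y_0,\qquad u^\top Y_j^{-1}u=1,\qquad\Pr(\Omega_j,\ u^\top V_\zeta u>e^{-\Lambda})\le\theta.$$

Stop if there is none.

By Lemma 4, each choice lowers $\Pr(\Omega_j)$ by at most $2\theta$. Each choice also at least doubles $\det Y_j$, while (6) gives $Y_j\preceq(1+2jR^2)Y_0$. Thus $2^j\le(1+2jR^2)^n$, and the process stops with $j<4P^{16}$.

Write $Y$ and $\Omega$ for the final form and event, and use the final notion of admissibility. Then $Y$ is $K$-tame, $\Pr(\Omega)\ge1-6/H-8/P>0$, and admissible matrices satisfy $\operatorname{tr}(YV)\le P^{17}$.

**Splitting at a gap.** Choose coordinates in which $Y=I$ and $Y_0=\operatorname{diag}(d_i^2)$, with $0<d_i\le1$. Since $V_t\succeq z_0z_0^\top$ and $\Pr(\Omega)>0$, we have $\|z_0\|\le P^9$ in these coordinates.

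For some $l\in\{0,\dots,n\}$, the interval $(e^{-(l+1)P^{14}},e^{-lP^{14}}]$ contains no $d_i$. Let block 1 consist of the coordinates above this interval, and block 2 of those below it. Tameness of $Y_0$ and the bound $cc^\top\preceq8HY_0$ give

$$\|(A_i)_{12}\|\le K_1e^{-P^{14}},\qquad\|c\|\le3\sqrt H,\qquad\|c_2\|\le3\sqrt H\,e^{-P^{14}}. \tag{7}$$

Every unit covector $u$ in block 1 satisfies $uu^\top\preceq R^2Y_0$. Since the process stopped,

$$\Pr(\Omega,\ u^\top V_\zeta u>e^{-\Lambda})>\theta\qquad\text{for every such }u. \tag{8}$$

Write $B_i=(A_i)_{11}$, $\bar B=\bar A_{11}$ and $W_t=(V_t)_{11}$. Let $x_0$ be the first block of $z_0$. By Lemma 1(c), each $B_i$ has spectrum in $|w|\le5/2$, and $\operatorname{tr}\bar B\ge-e^{-P}$.

If $V_t$ is admissible and the next step uses mode $i$ for duration $\tau$, then (7) and Lemma 1(b) give

$$c_1^\top W_tc_1\le4H,\qquad e^{\tau B_i}W_te^{\tau B_i^\top}\preceq W_{t+1}+e^{-3P^{14}/4}I. \tag{9}$$

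### B.5 A NEARLY INVARIANT NORM

Assume $x_0\ne0$ in this subsection. Let $\sigma$ be the first inadmissible time in $\mathcal I$, or $t_0+h$ if there is none. Let $\mu$ be the sub-probability law of $W_\zeta$ on the event $\{\zeta<\sigma\}$, which contains $\Omega$. Put $p=1/\Lambda$, and minimise

$$\frac1p\int(\operatorname{tr}QW)^p\,d\mu(W)-\log\det Q\qquad\text{over }Q\succ0.$$

By (8), the integral is at least $\theta\|Q\|^p/e$, so a minimiser $Q$ exists. Its first-order condition is

$$Q^{-1}=\int(\operatorname{tr}QW)^{p-1}\,W\,d\mu(W). \tag{10}$$

Multiplying by $Q$ and taking traces gives $\int(\operatorname{tr}QW)^p\,d\mu\le n$. Hence $\|Q\|^p\le eP^{18}$.

**The initial state and output are bounded.** Let $\alpha=\int(\operatorname{tr}QW)^{p-1}d\mu$. Since $W\succeq x_0x_0^\top$, this number is finite, and (10) gives $x_0^\top Qx_0\le1/\alpha$. Equations (9) and (10) give $c_1^\top Q^{-1}c_1\le4H\alpha$. Therefore

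$$(x_0^\top Qx_0)(c_1^\top Q^{-1}c_1)\le4H. \tag{11}$$

**Steps are nearly isometric.** Put $\Phi(W)=(\operatorname{tr}QW)^p$, and let $\hat g=e^{\tau B_i}$ denote a reduced step. For $t_0\le t<\sigma$, equation (9) and subadditivity of $x^p$ give

$$\Phi(\hat g_{t+1}W_t\hat g_{t+1}^\top)\le\Phi(W_{t+1})+e^{-P/2}.$$

If $\sigma>t_0$, then $\operatorname{tr}W_\sigma\le2\Gamma^2P^{17}$, so $\Phi(W_\sigma)\le3P^{18}$.

Subtract $\Phi(W_t)$, sum over $t_0\le t<\sigma$, and take expectations. The next step is independent of $W_t$ and of the event $\{t_0\le t<\sigma\}$. Dividing by $h$, we obtain

$$\mathbb E_{\hat g}\int\big[\Phi(\hat gW\hat g^\top)-\Phi(W)\big]\,d\mu\le4P^{18}/h. \tag{12}$$

Fix $\hat g$, and let $s_l$ be its singular values in the $Q$-norm. In coordinates with $Q=I$ and $\hat g^\top\hat g$ diagonal, concavity gives

$$\Big(\sum_ls_l^2W_{ll}\Big)^p\ge(\operatorname{tr}W)^{p-1}\sum_ls_l^{2p}W_{ll}.$$

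By (10), the integral in (12) is thus at least $\sum_l(s_l^{2p}-1)$.

Let $\psi(v)=e^v-1-v$, which satisfies $\psi(v)\ge\min(v^2,1)/e$. Since $\mathbb E\sum_l\log s_l=\frac12\operatorname{tr}\bar B\ge-e^{-P}$, we get

$$\mathbb E\sum_l\psi(2p\log s_l)\le5P^{18}/h.$$

For each mode there is therefore a duration $\tau\in[1/2,1]$ at which the sum is at most $10P^{19}/h$. At this duration,

$$\sum_l(\log s_l)^2\le CP^{-5}. \tag{13}$$

**Modes are nearly skew.** Use complex $Q$-orthonormal coordinates in which $B_i$ is upper triangular. Write $e^{\tau B_i}=E+U$, with $E$ diagonal and $U$ strictly upper triangular. We have $\prod_l|E_{ll}|=\prod_ls_l$ and $|E_{ll}|^2\ge1+2\log|E_{ll}|$. Hence

$$\|U\|_F^2=\sum_ls_l^2-\sum_l|E_{ll}|^2\le\sum_l\psi(2\log s_l)\le CP^{-5}.$$

The resolvent of $E$ is bounded by an absolute constant on the curve $\mathcal L$. Cauchy's formula therefore gives $\|\tau B_i-\log E\|\le CP^{-5/2}$.

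Each $|E_{ll}|$ lies between the extreme singular values. By (13), the entries of $\log E$ thus have real parts of size at most $CP^{-5/2}$. With norms and adjoints taken with respect to $Q$,

$$\|B_i\|\le3,\qquad\|B_i+B_i^*\|\le CP^{-5/2}. \tag{14}$$

### B.6 JOINT SCHEDULES

Let $x$ solve $\dot x=\sum_ib_i(t)B_ix$ with $x(0)=x_0$. By (14), its $Q$-norm grows by a factor of at most $\exp(CP^{-3/2})\le3/2$. Equations (11) and (14) then give

$$|c_1^\top x(T)|\le3\sqrt H,\qquad|c_1^\top B_wx_0|\le2\sqrt H\,3^{|w|}.$$

Both bounds hold trivially if $x_0=0$, including when block 1 is empty.

The Dyson expansions of the full and reduced outputs have the same coefficients:

$$c^\top z(T)=\sum_w\beta_w\,c^\top A_wz_0,\qquad c_1^\top x(T)=\sum_w\beta_w\,c_1^\top B_wx_0,\qquad\sum_{|w|=k}|\beta_w|\le\frac{P^k}{k!}.$$

The original norm bounds give $|c^\top A_wz_0|\le e^{2P}2^{|w|}$. Words longer than $P^2$ therefore contribute less than $1/4$ to either series.

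For $|w|=k\le P^2$, telescoping with (7) and $\|A_i\|\le K$ gives

$$|c^\top A_wz_0-c_1^\top B_wx_0|\le3\sqrt H\,P^9(k+1)K^ke^{-P^{14}}\le e^{-P^{13}}.$$

Since $\sum_w|\beta_w|\le e^P$, the two outputs differ by at most $1$. Hence $|c^\top z(T)|\le4\sqrt H$. ∎

## C PROOF OF THEOREM 3

In each part the two targets differ by more than twice the required accuracy, so a predictor distinguishes the systems. Suppose their noiseless readings differ by at most $\Delta$ in Euclidean norm under every permitted experiment. The chain rule for relative entropy and Pinsker's inequality then force $\Omega(\Delta^{-2})$ readings, for adaptive collectors too.

**Part (a).** Put $k=\kappa^3$ and $T=4\kappa^2$. The binomial expansion writes $\cos^k(s/(4k))$ as a symmetric probability mixture of $k+1$ frequencies in $[-1/4,1/4]$. Hence there are a real skew-symmetric $J$ of size $k+1$, with $\|J\|\le1/4$, and a unit vector $v$ such that

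$$v^\top e^{sJ}v=\cos^k\big(s/(4k)\big).$$

Take $F_0=J-\gamma I$, $F_1=F_2=-J$, $z_0=e^{TJ}v$ and $c=\pm v$. Then

$$y(t)=\pm e^{-\gamma t}\cos^k\Big(\frac{T+s(t)}{4k}\Big),\qquad s(t)=\int_0^t(1-a_1-a_2).$$

With both actuators on, $s(T)=-T$ and $y(T)=\pm1/e$.

With one actuator at a time, $0\le s(t)\le2t$. For $t\le2k$, the argument of the cosine lies in $[1/\kappa,3/2]$, so $|y(t)|\le e^{-k/(2\kappa^2)}=e^{-\kappa/2}$. For $t\ge2k$, the damping gives the same bound. Thus $\Delta\le2e^{-\kappa/2}$.

**Part (b).** Let $L$ be the Laplacian of the path on $d$ vertices. Take $m=16d^2$, $\mathsf B=e_1$ and $S_j=L/16$ for every $j$. The second system adds $e_de_d^\top/16$ to $S_m$.

Under single-actuator collection, $x$ is the convolution of $ue_1-S(t)x$ with the kernel $te^{-t}$, whose integral is $1$. Here $S(t)$ is the active effect, or zero. In both systems it has operator norm at most $1/2$, both for $\|x\|_\infty$ and for $\max_k2^{k-1}|x_k|$. The weighted norm gives $|x_d(t)|\le2^{2-d}$. Subtracting the two convolution equations then gives $\|x(t)-x'(t)\|_\infty\le2^{-d}$. Thus $\Delta^2\le d\,4^{-d}$.

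With all actuators on, the first system has stiffness $\mathsf S=I+d^2L$ and steady state $v=\mathsf S^{-1}e_1$. The entries of $v$ sum to $1$ and satisfy

$$v_k\propto\cosh\big(\omega(d-k+\tfrac12)\big),\qquad2\cosh\omega-2=d^{-2}.$$

Since $\omega\le1/d$, we have $v_1\ge1/d$ and $v_d\ge1/(2d)$. By symmetry, $(\mathsf S^{-1})_{dd}=v_1$. The Sherman–Morrison formula gives

$$v_d-v'_d=\frac{v_1v_d}{16+v_1}\ge\frac1{34d^2}.$$

Each normal mode of the transient solves $\ddot w+2\dot w+\lambda w=0$ with $\lambda\ge1$ and $\dot w(0)=0$. Both transients therefore have norm at most $(1+t)e^{-t}$. At time $10+4\log d$, the last coordinates of the two responses differ by at least $1/(40d^2)$. ∎

## D PROOF OF THEOREM 4

**The collected density varies slowly.** The Metropolis kick and $\mathsf F$ both preserve $\pi$. So does the collector's kernel $\mathsf P$ without resets. Let $\nu$ and $q$ be the densities, with respect to $\pi$, of the reset law and of the long-run collected law. Then

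$$(H+1)q=\nu+H\mathsf P^*q,\qquad0\le q\le\kappa.$$

Put $\eta=\delta/(2e)$ and $f=q+\eta$. Let $(S,S')$ be one step of $\mathsf P$ with $S\sim\pi$, and put $\ell=\log f(S)-\log f(S')$. Stationarity gives $\mathbb E\ell=0$. Divide the identity $(H+1)f=\nu+\eta+H\mathsf P^*f$ by $f$ and integrate:

$$\int\frac{\nu+\eta}f\,d\pi+H\,\mathbb E[e^\ell-1-\ell]=1. \tag{15}$$

Define the pseudometric $\mathsf d(s,s')=\min(1,|\log f(s)-\log f(s')|)$. By (15), $\mathbb E\,\mathsf d(S,S')^2\le e/H$. The idle steps alone give

$$\int\mathsf d(s,\mathsf Fs)^2\,d\pi\le2e/H.$$

Let $\beta_{j,\alpha}(s)$ be the acceptance probability. The kick $\mathsf K=\mathsf K_{j,\alpha}$ pushes $\beta_{j,\alpha}\pi$ to a measure bounded by $\pi$. Using $\mathsf d(s,\mathsf Ks)\le\mathsf d(s,\mathsf F\mathsf Ks)+\mathsf d(\mathsf Ks,\mathsf F\mathsf Ks)$, we obtain

$$\sum_j\mathbb E_\alpha\int\beta_{j,\alpha}(s)\,\mathsf d(s,\mathsf K_{j,\alpha}s)^2\,d\pi\le8em/H.$$

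**Following the target.** Let $S_0,\dots,S_t$ be a target trajectory. Its states, including those between kicks, have energy in $[0,\Theta]$. By volume preservation, each has density at most $e\kappa$ with respect to $\pi$. Each target kick would be accepted with probability at least $1/e$, and its amplitude is independent of the preceding state. Summing along the trajectory with Minkowski's and the Cauchy–Schwarz inequalities gives

$$\big(\mathbb E\,\mathsf d(S_0,S_t)^2\big)^{1/2}\le CmT\sqrt{\kappa/H}.$$

Hence $f(S_t)\ge f(S_0)/e$ except with probability $\delta$. Equation (15) also gives $\mathbb E[1/f(S_0)]\le1$, so $f(S_0)\ge\delta$ except with probability $\delta$. Thus $q(S_t)\ge\eta$ except with probability $2\delta$.

At a target state, a probe of any actuator is accepted with probability at least $1/e$. The density of $p_{\mathcal D}(\cdot\mid j)$ there is therefore at least $q/e$, while the density of $\rho$ is at most $e\kappa$. Splitting $U$ according to whether $q\ge\eta$ gives

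$$\rho(U)\le\frac{2e^3\kappa}\delta\,p_{\mathcal D}(U\mid j)+2\delta.\qquad∎$$
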